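# The Bit Complexity of Gradient Averaging for Every Atomic Set and Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Atomic sparsification compresses a gradient by sampling a few terms of a decomposition into atoms. We determine how many bits are needed to average distributed gradients to high accuracy, and how this number depends on the atoms. Let the gradients lie in any symmetric convex body $K\subset\mathbb R^d$, and measure error in any norm, with dual unit ball $W$. For $n$ workers and $B\ge Cd^4$ bits in total, the minimax error over all interactive protocols is $R_n+\Psi(K,W)/\sqrt B$, up to universal constants. Here $R_n$ is a Rademacher complexity, and $\Psi$ is the largest Schatten $2/3$ quasi-norm of a product of two Gaussian correlation matrices. A two-round form of atomic sparsification attains this rate. The formula implies a duality theorem: exchanging $K$ and $W$ changes the bit complexity by at most a universal factor. We evaluate the formula for every pair of Schatten norms.

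## 1 Introduction

Data-parallel training spends much of its communication on one operation: a server averages stochastic gradients held by many workers. QSGD [2], TernGrad [3] and random sparsification [4] make this cheaper by sending an unbiased surrogate of each gradient. Wang et al. [1] unified several such methods in ATOMO, which writes a gradient as a combination of atoms and samples them so as to minimize variance.

The question behind ATOMO was how accurate a gradient estimate can be under a given bit budget. Its authors counted atoms in place of bits. They left open which atomic sets reduce communication, and what is gained by compressing singular vectors together with singular values.

A full answer must compare against all protocols, including biased and interactive ones. It should also cover non-Euclidean error, since an optimizer that takes steps in a set $W$ is sensitive to gradient error in the norm $\max_{u\in W}\langle u,\cdot\rangle$. For sign descent $W$ is a cube, and for spectral descent it is a spectral-norm ball.

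**Our Contributions.** Let $K$ be the symmetric convex hull of the atoms, and let $G$ be a standard Gaussian vector. We introduce the quantity

$$
\Psi(K,W)=\max_{f:\mathbb R^d\to K,\ \ f':\mathbb R^d\to W}\Big\|\,\mathbb E[f(G)G^\top]^\top\ \mathbb E[f'(G)G^\top]\,\Big\|_{2/3}.
$$

We prove that averaging to a small error $\varepsilon$ takes $\Theta(\Psi(K,W)^2/\varepsilon^2)$ bits (Theorem 8 and Corollary 9). The constants do not depend on $K$, $W$ or $d$, and there are no logarithmic losses. This has three consequences.

- **Atomic sparsification is optimal in every geometry.** With suitable atoms and one calibration round, it matches every protocol up to a constant.
- **Communication is self-dual.** The pairs $(K,W)$ and $(W,K)$ need the same number of bits up to a constant, although their sample complexities can differ exponentially.
- **Matrix gradients have an explicit cost.** For $k\times m$ gradients of Schatten $p$-norm at most one, with $k\le m$, error $\varepsilon$ in the Schatten $r$-norm costs $\Theta(mk^{(1+2/r-2/p)_+}/\varepsilon^2)$ bits.

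The bounds match once $B\ge Cd^4$, so this is a high-accuracy result. We count the total number of bits written by the workers and do not restrict computation.

**Relation to Prior Work.** Tight communication bounds are known for particular geometries, including Euclidean balls [5], Gaussian location models [6, 7], and product and discrete distributions [8, 9]. Acharya et al. [10] treat such families under $\ell_p$ losses. Sparsification in Schatten geometry was used for distributed learning in [11].

More general geometries have been studied under other constraints. Li et al. [12] treat symmetric and Schatten norms with statistical queries. Edmonds, Nikolov and Ullman [13] and Nikolov and Tang [14] relate private mean estimation to factorization norms. The latter paper covers arbitrary domains, for unbiased mechanisms and $\ell_p$ errors with $p\ge2$. To our knowledge, no formula for the communication cost, tight up to universal constants, was known for arbitrary $K$ and $W$.

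Our proofs borrow several ideas. Rounding to a finite convex hull is used in vqSGD [15]. Our atoms come from Talagrand's majorizing measure theorem [16], whose coding interpretation is due to Maurer and to Chu and Raginsky [17]. The sampling probabilities follow the rule for unbiased multilevel estimators [18]. Calibration uses a first-order condition of the kind found in optimal design [19]. Lemma 6 adapts the Fisher information bound of [8, 9], and Lemma 7 is related to Hargé's inequality [20]. The main new step is to show that optimal calibration and the information lower bound lead to the same quantity $\Psi$.

## 2 Problem Setup

A *body* is a compact, convex, origin-symmetric subset of $\mathbb R^d$ with nonempty interior. Its support function is $h_K(y)=\max_{x\in K}\langle x,y\rangle$. We fix bodies $K$ and $W$ and measure error in the norm $\|y\|=h_W(y)$. Every norm has this form. For an atomic set $\mathcal A$, the body $K=\operatorname{conv}(\pm\mathcal A)$ consists of the gradients $\sum_a\lambda_aa$ with $\sum_a|\lambda_a|\le1$.

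Worker $i\in\{1,\dots,n\}$ holds $g_i\in K$. We use the blackboard model. At each step, the transcript and public coins determine whether to stop and, if not, who speaks. The speaker writes one bit, which may depend on its vector, the transcript, and public or private coins. The server computes an output $\widehat g$ from the transcript and the coins it sees. A protocol *uses $B$ bits* if its expected transcript length is at most $B$ on every input.

When the $g_i$ are independent samples from an unknown law $\mu$ on $K$, the minimax error is

$$
\mathcal E(n,B)=\inf_{\text{protocols using }B\text{ bits}}\ \sup_\mu\ \mathbb E\,\|\widehat g-\mathbb E_\mu g\|.
$$

Without a communication constraint, the error is governed by

$$
R_n=\sup_{x_1,\dots,x_n\in K}\frac1n\,\mathbb E\Big\|\sum_i\eta_ix_i\Big\|,
$$

where the $\eta_i$ are independent uniform signs.

**Notation.** We write $|x|$ for the Euclidean norm, $\|M\|_p$ for the $\ell_p$ (quasi-)norm of the singular values of $M$, and $\langle S,M\rangle=\operatorname{tr}(S^\top M)$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. For $G\sim N(0,I_d)$, set

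$$
\omega_K(M)=\mathbb E\,h_K(MG),\qquad w(K)=\omega_K(I).
$$

Thus $\omega_K$ is a norm on $d\times d$ matrices and $w(K)$ is the Gaussian width.

We use Hölder's inequality $\|AM\|_r\le\|A\|_p\|M\|_q$, valid for all positive exponents with $1/r=1/p+1/q$. We also use that every seminorm $L$ satisfies

$$
\mathbb E L(G)^2\le4\,(\mathbb E L(G))^2. \tag{1}
$$

This follows from the Gaussian Poincaré inequality, since $L$ has Lipschitz constant at most $\sqrt{\pi/2}\,\mathbb EL(G)$.

## 3 Calibrated Atomic Sparsification

We first name the sets that appear in $\Psi$. All proofs are in the appendices.

**Definition 1.** For bodies $K$ and $W$, let

$$
\mathcal Z(K)=\{\mathbb E[f(G)G^\top]: f:\mathbb R^d\to K\text{ measurable}\},\qquad
\Psi(K,W)=\max_{S\in\mathcal Z(K),\,T\in\mathcal Z(W)}\|S^\top T\|_{2/3}.
$$

To see why the exponent $2/3$ is natural, suppose a problem splits into parts whose errors $\Psi_i/\sqrt{B_i}$ add. The best division of $B$ bits among the parts gives error $(\sum_i\Psi_i^{2/3})^{3/2}/\sqrt B$.

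The next lemma identifies $\mathcal Z(K)$ as the dual unit ball of $\omega_K$, which is a version of the $\ell$-norm of Banach space theory [21].

**Lemma 1.** *Let $\xi=(\mathbb E|G|)\,G/|G|$.*

1. *$\mathcal Z(K)=\{S:\langle S,M\rangle\le\omega_K(M)\text{ for all }M\}$. Replacing $G$ by $\xi$ in Definition 1 gives the same set.*
2. *Every $S\in\mathcal Z(K)$ satisfies $\|S^\top M\|_1\le\omega_K(M)$ for all $M$, and $\|S\|_2\le\max_{x\in K}|x|$.*
3. *The norm $\omega_K$ is differentiable at $I$. Its gradient $S_K$ belongs to $\mathcal Z(K)$, is symmetric positive semidefinite, and has trace $w(K)$.*
4. *$\Psi(K,W)=\Psi(W,K)=\Psi(AK,A^{-\top}W)$ for every invertible $A$.*

We now choose the atoms. They come in levels, and the atoms with long descriptions are small. Let $J$ be the least integer with $2^J\ge3d$.

**Lemma 2.** *There is a universal constant $\Gamma$ with the following property. Every body $K$ has a set $\mathcal N_K\subset2K$ of at most $5^d$ points with $K\subset\operatorname{conv}\mathcal N_K$. For every invertible $M$, there are sets $\mathcal A_0,\dots,\mathcal A_J$ with $|\mathcal A_j|\le2^{2^{j+1}}$ such that each $x\in\mathcal N_K$ has a decomposition*

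$$
x=\sum_{j=0}^Ja_j,\qquad a_j\in\mathcal A_j,\qquad\sum_{j=0}^J2^{j/2}|M^\top a_j|\le\Gamma\,\omega_K(M). \tag{2}
$$

A worker can therefore round its vector, without bias, to a random $x\in\mathcal N_K$. Given an invertible $M$ with $\omega_K(M)=1$, it then applies the ATOMO estimator to the nonzero terms of (2):

$$
Y_M(x)=\sum_j\frac{t_j}{p_j}a_j,\qquad t_j\sim\operatorname{Bernoulli}(p_j)\text{ independent},\qquad p_j=\frac{|M^\top a_j|}{\Gamma2^{j/2}}.
$$

**Lemma 3.** *The vector $Y=Y_M(x)$ has a prefix code of expected length at most $5$. It satisfies $\mathbb EY=x$, $\mathbb E|M^\top Y|^2\le2\Gamma^2$, and $|M^\top Y|^2\le Cd$.*

Each $M$ controls the variance in one Euclidean metric. To handle a general norm, we combine several metrics. Let $\mathcal M$ be a maximal set of invertible matrices on the unit sphere of $\omega_K$ with pairwise distances greater than $1/2$. A volume comparison gives $|\mathcal M|\le5^{d^2}$. Since invertible matrices are dense, $\mathcal M$ is a $1/2$-net of that sphere.

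Inverse-covariance weighting adds the precision matrices of unbiased estimators. The following lemma shows that some mixture has enough precision, whatever the covariances turn out to be.

**Lemma 4.** *Suppose that matrices $\Sigma_M\succ0$ satisfy $\operatorname{tr}(M^\top\Sigma_MM)\le V$ for all $M\in\mathcal M$. Then there is a probability vector $\alpha$ on $\mathcal M$ such that $P=\sum_M\alpha_M\Sigma_M^{-1}$ satisfies*

$$
\mathbb E\|P^{-1/2}G\|\le2\sqrt V\,\Psi(K,W).
$$

The covariances depend on the data, so we estimate them in a first round. Put $V=2\Gamma^2+1$ and define the regularized second moment

$$
A_M(x)=\mathbb E[Y_M(x)Y_M(x)^\top]+\tfrac1d(MM^\top)^{-1}.
$$

By Lemma 3,

$$
\operatorname{tr}(M^\top A_M(x)M)\le V,\qquad\tfrac1d(MM^\top)^{-1}\preceq A_M(x)\preceq V(MM^\top)^{-1}. \tag{3}
$$

In Algorithm 1, a *draw* means that public coins select a uniformly random worker, who rounds its vector afresh to $x\in\mathcal N_K$. The constant $C_1$ is a large universal integer.

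> **Algorithm 1: Calibrated atomic sparsification**
>
> **Input:** $g_1,\dots,g_n\in K$ and a budget $B$. Set $N_0=C_1d^3$ and $N=\lfloor B/10\rfloor$.
>
> 1. Make $N_0$ draws and write each $x$ in full. For each $M$, let $\widehat\Sigma_M$ be the average of the matrices $A_M(x)$.
> 2. Obtain $\alpha$ and $P$ by applying Lemma 4 to the $\widehat\Sigma_M$. Set $\rho_M=\frac12\big(1+\frac1d\operatorname{tr}(P^{-1}\widehat\Sigma_M^{-1})\big)$.
> 3. For $t=1,\dots,N$, make a draw and independently choose $M$ with probability $\alpha_M\rho_M$, using public coins. The worker writes $Y_M(x)$. Set $U_t=\rho_M^{-1}P^{-1}\widehat\Sigma_M^{-1}Y_M(x)$.
>
> **Output:** $\widehat g=\frac1N\sum_tU_t$.

The definition of $P$ gives $\sum_M\alpha_M\rho_M=1$. The factors $\rho_M$ are a form of leverage-score sampling, and they keep the $U_t$ bounded. Lemmas 2–4 lead to the following theorem.

**Theorem 5.** *Let $B\ge Cd^4$. On every input, Algorithm 1 uses at most $B$ bits in expectation. Its output is unbiased for $\bar g=\frac1n\sum_ig_i$, and*

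$$
\mathbb E\|\widehat g-\bar g\|\le C\,\frac{\Psi(K,W)}{\sqrt B}.
$$

## 4 Optimality and Duality

We next show that no protocol does better. Fix an invertible $S\in\mathcal Z(K)$ and write $S=\mathbb E[f(\xi)\xi^\top]$ as in Lemma 1. Note that $|\xi|\le\sqrt d$. Let $\lambda=400d^2$ and

$$
\Theta=\Big\{|\theta|\le\frac{10\sqrt d}{\sqrt\lambda}\Big\},\qquad\Theta'=\Big\{|\theta|\le\frac{10\sqrt d-2}{\sqrt\lambda}\Big\}.
$$

Then $|\langle\theta,\xi\rangle|\le1/2$ for $\theta\in\Theta$. Under $\mathbb P_\theta$, let $\xi_1,\dots,\xi_n$ be independent with density $1+\langle\theta,\cdot\rangle$ relative to the law of $\xi$. Worker $i$ receives $g_i=f(\xi_i)$, so that

$$
\mathbb E_\theta g=\mathbb E_0g+S\theta. \tag{4}
$$

For a deterministic protocol, the tuples $(\xi_i)$ that produce a transcript $\tau$ form a product set $D_1\times\dots\times D_n$. If $\mathbb P_0(\tau)>0$, put $s_i=\mathbb E[\xi\mid\xi\in D_i]$ and $F_\tau=\sum_is_is_i^\top$. Then

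$$
\mathbb P_\theta(\tau)=\mathbb P_0(\tau)\prod_i(1+\langle\theta,s_i\rangle). \tag{5}
$$

The protocol can choose the directions of $F_\tau$ adaptively, but it must pay for the trace.

**Lemma 6.** *For every $\theta\in\Theta$, we have $\mathbb E_\theta\operatorname{tr}F_\tau\le3\,\mathbb E_\theta|\tau|$, where $|\tau|$ is the transcript length.*

For Euclidean error, the van Trees inequality would be the usual next step. For a general norm, we compare the whole posterior with a Gaussian.

**Lemma 7.** *Let $|s_i|\le\sqrt d$ and $Q=\lambda I+4\sum_is_is_i^\top$. Let $\pi$ be the probability measure on $\Theta$ with density proportional to $e^{-\lambda|\theta|^2/2}\prod_i(1+\langle\theta,s_i\rangle)$. If $\pi(\Theta')\ge2/3$, then for every norm $L$ and every $a\in\mathbb R^d$,*

$$
\int L(\theta-a)\,d\pi(\theta)\ge\tfrac12\,\mathbb EL(Q^{-1/2}G).
$$

Together with Theorem 5, these lemmas give our main result.

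**Theorem 8.** *For all bodies $K,W\subset\mathbb R^d$, all $n\ge1$ and all $B\ge0$,*

$$
\mathcal E(n,B)\ge c\Big(R_n+\frac{\Psi(K,W)}{\sqrt{B+d^3}}\Big).
$$

*If $B\ge Cd^4$, then*

$$
\mathcal E(n,B)\asymp R_n+\frac{\Psi(K,W)}{\sqrt B}.
$$

Let $B^*(\varepsilon;K,W)$ be the infimum of the budgets $B$ such that $\mathcal E(n,B)\le\varepsilon$ for some $n$.

**Corollary 9 (Duality).** *If $0<\varepsilon\le c\,\Psi(K,W)/d^2$, then*

$$
B^*(\varepsilon;K,W)\asymp\frac{\Psi(K,W)^2}{\varepsilon^2}\asymp B^*(\varepsilon;W,K).
$$

The same order of bits is necessary and sufficient for averaging $n$ arbitrary vectors of $K$ when $n$ is large. Indeed, Theorem 5 holds for fixed inputs, and any averaging protocol estimates the population mean with additional error at most $2R_n\to0$.

## 5 Relation to Gaussian Width and Covering Numbers

We now compare $\Psi$ with familiar measures of size. Write $\mathbb B_p$ for the unit ball of $\ell_p^d$ and $K^\circ$ for the polar of $K$.

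**Proposition 10.** *For every body $K$:*

1. $\frac12w(K)\le\Psi(K,\mathbb B_2)\le w(K)$.
2. $\Psi(\mathbb B_1,\mathbb B_\infty)\asymp\sqrt{d\log(2d)}$.
3. $\frac14\sqrt d\le\Psi(K,K^\circ)\le C\sqrt d\log(2d)$.

By the first part, the atomic sets that reduce communication under Euclidean error are exactly those of small Gaussian width. By duality, gradients in the Euclidean ball cost $\Theta(w(W)^2/\varepsilon^2)$ bits in any error norm.

The second part covers a dual pair of problems. Estimating a signed histogram in $\ell_1$ takes $\Theta(d/\varepsilon^2)$ samples, while estimating $d$ bounded coordinates in $\ell_\infty$ takes $\Theta(\log(2d)/\varepsilon^2)$ samples. Both take $\Theta(d\log(2d)/\varepsilon^2)$ bits.

The third part concerns error measured in the norm whose unit ball is $K$. In this case the covering number at scale $\varepsilon$ is $(\Theta(1/\varepsilon))^d$ for every $K$. Yet the cube costs a factor of order $\log d$ more than the Euclidean ball. Covering numbers known to this precision therefore do not determine the bit complexity up to constants.

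Corollary 9 resembles Pietsch's duality conjecture for metric entropy, which concerns the bits needed to describe a single vector. That conjecture holds when one body is an ellipsoid [22], and a recent preprint gives counterexamples in general [23]. Our statement concerns the cost of averaging at small $\varepsilon$ and uses neither result.

## 6 Matrix Gradients: The Cost of Every Pair of Schatten Norms

Let $\mathbb S_p$ be the Schatten $p$-ball of real $k\times m$ matrices, where $k\le m$ and $d=km$.

**Theorem 11.** *Uniformly over $1\le p,q\le\infty$,*

$$
\Psi(\mathbb S_p,\mathbb S_q)\asymp\sqrt m\;k^{(3/2-1/p-1/q)_+}.
$$

*Hence, in the range of Corollary 9, averaging gradients from $\mathbb S_p$ to error $\varepsilon$ in the Schatten $r$-norm costs $\Theta(mk^{(1+2/r-2/p)_+}/\varepsilon^2)$ bits.*

| Gradient bound | Nuclear error | Frobenius error | Spectral error |
|---|---|---|---|
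| Nuclear | $mk$ | $m$ | $m$ |
| Frobenius | $mk^2$ | $mk$ | $m$ |
| Spectral | $mk^3$ | $mk^2$ | $mk$ |

*Table 1: The value of $\varepsilon^2B^*$, up to universal constants.*

For $r\le2$, a one-atom version of Spectral-ATOMO with rounded singular vectors attains this cost. Write a gradient as $\sum_i\sigma_iu_iv_i^\top$, and note that $\sum_i\sigma_i\le s:=k^{1-1/p}$. Select index $i$ with probability $\sigma_i/s$, and select nothing with the remaining probability. Round $u_i$ and $v_i$ independently and without bias to the sets that Lemma 2 provides for Euclidean balls.

The resulting estimate $s\,\widehat u\,\widehat v^\top$ is unbiased, has Frobenius norm at most $4s$, and costs at most $6m+1$ bits. Averaging $N$ such messages from random workers gives Schatten $r$-error at most $4k^{1/2+1/r-1/p}/\sqrt N$. By Theorem 11, no joint compression of singular values and vectors improves the high-accuracy cost by more than a constant.

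## 7 Conclusion

One quantity, $\Psi(K,W)$, determines the high-accuracy communication cost of averaging for every gradient body and every error norm. Atomic sparsification attains this cost, and the cost is symmetric in $K$ and $W$.

We have not determined the smallest budget at which the formula holds. The Euclidean ball shows that order $d$ is necessary, and we prove that order $d^4$ suffices. Algorithm 1 also uses exponentially large dictionaries. It would be useful to know which pairs admit an efficient implementation, and when the calibration round can be removed.

## A Proof of results

### A.1 Proof of Lemma 1

The maps $f$ with values in $K$ form a closed, bounded, convex subset of Gaussian $L^2$, which is weakly compact. Hence $\mathcal Z(K)$ is compact and convex. Since

$$
\langle\mathbb E[f(G)G^\top],M\rangle=\mathbb E\langle f(G),MG\rangle,
$$

pointwise maximization shows that its support function is $\omega_K$. The same argument applies to $\xi$. We have $\mathbb Eh_K(M\xi)=\omega_K(M)$ because $|G|$ and $G/|G|$ are independent. This proves part 1.

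For orthogonal $O$, we have $\omega_K(MO)=\omega_K(M)$. Thus $\|S^\top M\|_1=\max_O\langle S,MO\rangle\le\omega_K(M)$. Bessel's inequality gives $\|S\|_2^2\le\mathbb E|f(G)|^2$. This proves part 2.

The function $h_K$ is Lipschitz and almost everywhere differentiable, with gradient in $K$. By dominated convergence, $\omega_K$ has gradient $S_K=\mathbb E[\nabla h_K(G)G^\top]\in\mathcal Z(K)$ at $I$. Its trace is $\mathbb E h_K(G)=w(K)$. Part 2 gives $\|S_K\|_1\le\operatorname{tr}S_K$, which forces $S_K$ to be symmetric positive semidefinite.

Part 4 follows by transposition and from $\mathcal Z(AK)=A\mathcal Z(K)$. ∎

### A.2 Proof of Lemma 2

Take a $1/2$-net $\mathcal N\subset K$ in the norm with unit ball $K$, of size at most $5^d$. Then $h_K\le h_{\mathcal N}+\frac12h_K$, so $K\subset\operatorname{conv}(2\mathcal N)$. Put $\mathcal N_K=2\mathcal N$.

Apply the majorizing measure theorem [16, Theorem 2.10.1] to the Gaussian process $\langle x,MG\rangle$ on $\mathcal N_K$. It provides maps $\pi_j:\mathcal N_K\to\mathcal N_K$, with at most $2^{2^j}$ values each, such that

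$$
\max_x\sum_{j\ge0}2^{j/2}|M^\top(x-\pi_jx)|\le C\,\mathbb E\max_x\langle x,MG\rangle\le2C\omega_K(M).
$$

Since $5^d\le2^{2^J}$, we may replace $\pi_J$ by the identity. Put $a_0=\pi_0x$ and $a_j=\pi_jx-\pi_{j-1}x$ for $1\le j\le J$. Each $a_j$ takes at most $2^{2^{j+1}}$ values. For the first term,

$$
\sqrt{2/\pi}\,|M^\top a_0|=\mathbb E|\langle a_0,MG\rangle|\le2\omega_K(M).
$$

The triangle inequality bounds the remaining terms and gives (2). ∎

### A.3 Proof of Lemma 3

By (2), $\sum_j2^jp_j\le1$. In particular, the $p_j$ are probabilities, and $\mathbb EY=x$.

For each selected atom, write a continuation bit, its level in unary, and its index in $\mathcal A_j$. This takes at most $j+2+2^{j+1}\le4\cdot2^j$ bits. With a final stop bit, the expected length is at most $5$.

By independence and (2),

$$
\mathbb E|M^\top Y|^2\le|M^\top x|^2+\sum_j\frac{|M^\top a_j|^2}{p_j}\le2\Gamma^2.
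$$

Finally, $|M^\top Y|\le\Gamma\sum_{j\le J}2^{j/2}\le C\sqrt d$, because $2^J<6d$. ∎

### A.4 Proof of Lemma 4

Let $P$ minimize $\mathbb E\|P^{-1/2}G\|$ over the convex hull of the $\Sigma_M^{-1}$, and call the minimum $\phi$. Change coordinates by

$$
K\mapsto P^{1/2}K,\quad W\mapsto P^{-1/2}W,\quad M\mapsto P^{-1/2}M,\quad\Sigma_M\mapsto P^{1/2}\Sigma_MP^{1/2}.
$$

This preserves the hypothesis, the net property, the minimization problem and $\Psi$. We may therefore assume $P=I$.

Let $T=S_W$ be the gradient from Lemma 1. Then $T\in\mathcal Z(W)$, $T\succeq0$ and $\operatorname{tr}T=\phi$. For each $M\in\mathcal M$, the function

$$
t\mapsto\omega_W\big((I+t(\Sigma_M^{-1}-I))^{-1/2}\big),\qquad 0\le t\le1,
$$

is minimized at zero. Its derivative there is $-\frac12\langle T,\Sigma_M^{-1}-I\rangle$. Hence $\operatorname{tr}(T\Sigma_M^{-1})\le\phi$. By Cauchy–Schwarz,

$$
\langle T^{1/2},M\rangle=\langle\Sigma_M^{-1/2}T^{1/2},\Sigma_M^{1/2}M\rangle\le\sqrt{\phi V}.
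$$

Because $\mathcal M$ is a $1/2$-net, the same bound holds on the whole unit sphere of $\omega_K$ with an additional factor $2$. By Lemma 1, the matrix $S=T^{1/2}/(2\sqrt{\phi V})$ belongs to $\mathcal Z(K)$. Therefore

$$
\Psi(K,W)\ge\|S^\top T\|_{2/3}=\frac{(\operatorname{tr}T)^{3/2}}{2\sqrt{\phi V}}=\frac{\phi}{2\sqrt V}.\qquad∎
$$

### A.5 Proof of Theorem 5

The expected number of bits is at most $3dN_0+5N\le B$. We may also assume $N\ge d^4$. Fix the inputs. The draws are independent and identically distributed, with mean $\bar g$.

**Calibration.** Let $\Sigma_M=\mathbb EA_M(x)$. Let $\kappa\ge1$ be the least number such that $\Sigma_M\preceq\kappa\widehat\Sigma_M$ for every $M$. By (3), $\kappa\le Vd$ always.

The matrix Chernoff bound [24] concerns $N_0$ independent positive semidefinite matrices with mean $I$ and operator norm at most $b$. It states that their average has an eigenvalue below $1/2$ with probability at most $de^{-N_0/(8b)}$. By (3), it applies to $\Sigma_M^{-1/2}A_M(x)\Sigma_M^{-1/2}$ with $b=Vd$. Thus, for large enough $C_1$,

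$$
\mathbb P(\kappa>2)\le5^{d^2}d\,e^{-C_1d^2/(8V)}\le\frac1{Vd}.
$$

It follows that $\mathbb E\kappa\le3$.

**One message.** Condition on the first round. The $U_t$ are then independent and identically distributed, with

$$
\mathbb EU_t=P^{-1}\sum_M\alpha_M\widehat\Sigma_M^{-1}\bar g=\bar g.
$$

Since $\rho_M\ge1/2$,

$$
\mathbb EU_tU_t^\top\preceq2P^{-1}\Big(\sum_M\alpha_M\widehat\Sigma_M^{-1}\Sigma_M\widehat\Sigma_M^{-1}\Big)P^{-1}\preceq2\kappa P^{-1}.
$$

The AM–GM inequality gives $\operatorname{tr}(P^{-1}\widehat\Sigma_M^{-1})\le d\rho_M^2$, and (3) gives $\widehat\Sigma_M^{-1}\preceq dMM^\top$. With $Y=Y_M(x)$, Lemma 3 then yields

$$
|P^{1/2}U_t|^2\le\rho_M^{-2}\operatorname{tr}(P^{-1}\widehat\Sigma_M^{-1})\;Y^\top\widehat\Sigma_M^{-1}Y\le d^2|M^\top Y|^2\le Cd^3.
$$

**The average.** Let $\zeta=\widehat g-\bar g$. For every vector $v$ and every $z>0$, Bernstein's inequality gives

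$$
|\langle v,\zeta\rangle|\le C|P^{-1/2}v|\Big(\sqrt{\frac{\kappa z}N}+\frac{d^{3/2}z}N\Big) \tag{6}
$$

with probability at least $1-2e^{-z}$.

Apply Lemma 2 to the body $W$ and the matrix $P^{-1/2}$. For each resulting atom $v$ of level $j$, use (6) with $z=u2^j$, where $u\ge3$. Since $2^j<6d$ and $N\ge d^4$, the right side is at most $Cu\sqrt{\kappa/N}\,2^{j/2}|P^{-1/2}v|$. The total failure probability is at most

$$
2\sum_{j\ge0}(4e^{-u})^{2^j}\le Ce^{-u}.
$$

Outside this event, summing along the decompositions (2) gives

$$
\|\zeta\|\le\max_{y\in\mathcal N_W}\langle y,\zeta\rangle\le Cu\sqrt{\kappa/N}\;\omega_W(P^{-1/2}).
$$

By (3) and Lemma 4, $\omega_W(P^{-1/2})\le2\sqrt V\,\Psi(K,W)$. Integrating the tail bound in $u$, and then using $\mathbb E\kappa\le3$, proves the theorem. ∎

### A.6 Proof of Lemma 6

Since $\xi=\mathbb E[G\mid G/|G|]$, Jensen's inequality gives $\mathbb Ee^{\langle v,\xi\rangle}\le e^{|v|^2/2}$ for every $v$. Applying Jensen's inequality on $D_i$, with $v=s_i$, gives

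$$
\mathbb P(\xi\in D_i)\,e^{|s_i|^2}\le e^{|s_i|^2/2}.
$$

Taking the product over $i$ yields $\operatorname{tr}F_\tau\le2\ln(1/\mathbb P_0(\tau))$.

A silent worker has $s_i=0$, and at most $|\tau|$ workers speak. So (5) implies $\mathbb P_\theta(\tau)\le(3/2)^{|\tau|}\mathbb P_0(\tau)$, and

$$
\operatorname{tr}F_\tau\le2\ln\frac1{\mathbb P_\theta(\tau)}+2|\tau|\ln\frac32.
$$

Complete transcripts form a prefix-free set, so their entropy is at most $(\ln2)\,\mathbb E_\theta|\tau|$. Taking expectations gives the claim, since $2\ln3<3$. ∎

### A.7 Proof of Lemma 7

Extend $\ln(1+t)$ from $[-1/2,1/2]$ to a $C^2$ function $\psi$ on $\mathbb R$, using its quadratic Taylor polynomials at the endpoints. Then $-4\le\psi''\le0$. Let $\nu$ be the probability measure on $\mathbb R^d$ with density proportional to $e^{-H}$, where

$$
H(\theta)=\frac\lambda2|\theta|^2-\sum_i\psi(\langle\theta,s_i\rangle).
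$$

We have $\lambda I\preceq\nabla^2H\preceq Q$, and $\pi$ is $\nu$ conditioned on $\Theta$.

**The conditioning removes little mass.** Let $\Phi$ be the standard normal distribution function. When $\nabla^2H\succeq\lambda I$, the Bakry–Ledoux inequality [25] states that the $t/\sqrt\lambda$-neighborhood of a set of measure $\Phi(z)$ has measure at least $\Phi(z+t)$. Writing $\nu(\Theta')=\Phi(z)$, we obtain $\nu(\Theta)\ge\Phi(z+2)$.

If $z\le0$, log-concavity of $\Phi$ gives

$$
\frac{\nu(\Theta)}{\nu(\Theta')}\ge\frac{\Phi(z+2)}{\Phi(z)}\ge2\Phi(2)>\frac32.
$$

This contradicts $\pi(\Theta')\ge2/3$. Hence $z>0$ and $\nu(\Theta)\ge\Phi(2)>15/16$.

**Comparison with a Gaussian.** Let $\gamma=N(0,Q^{-1})$. Under $\nu$, the density of $\theta-a$ relative to $\gamma$ is log-convex, because $\nabla^2H\preceq Q$. Its even part $h$ is therefore convex, and the sets $\{h\le t\}$ are symmetric and convex.

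Royen's correlation inequality [26] states that $\gamma(D\cap D')\ge\gamma(D)\gamma(D')$ for closed symmetric convex sets. With $D=\{L\le u\}$ and $D'=\{h\le t\}$, it gives

$$
\nu(a+D)=\int_0^\infty\gamma(D\cap\{h>t\})\,dt\le\gamma(D)\int_0^\infty\gamma(h>t)\,dt=\gamma(D).
$$

Combining the two steps, we get $\pi(L(\theta-a)>u)\ge\big(\gamma(L>u)-\frac1{16}\big)_+$. Therefore

$$
\int L(\theta-a)\,d\pi\ge\int L\,d\gamma-\int_0^\infty\min\{\tfrac1{16},\gamma(L>u)\}\,du.
$$

The last term is the integral of $L$ over the set of $\gamma$-measure $1/16$ on which $L$ is largest. By Cauchy–Schwarz and (1), it is at most $\frac14(\int L^2d\gamma)^{1/2}\le\frac12\int L\,d\gamma$. ∎

### A.8 Proof of Theorem 8 and Corollary 9

**Upper bound.** Symmetrization gives $\mathbb E\|\bar g-\mathbb E_\mu g\|\le2R_n$. Add the bound of Theorem 5.

**The communication term.** Fix $T\in\mathcal Z(W)$ and an invertible $S\in\mathcal Z(K)$, and use the family of Section 4. Draw $\theta$ from $N(0,I/\lambda)$ conditioned on $\Theta$. Since $10\sqrt d-2\ge8\sqrt d$, Markov's inequality gives $\mathbb P(\theta\notin\Theta')\le1/64$.

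Reveal all coins of the protocol. They are independent of $\theta$ and the samples, and fixing them makes the protocol deterministic. By (5), the posterior given the coins and the transcript is the measure $\pi$ of Lemma 7, with $Q=\lambda I+4F_\tau$. By Markov's inequality, the event $\mathcal G=\{\pi(\Theta')\ge2/3\}$ has probability at least $61/64$. Averaging Lemma 6 over the coins and $\theta$ gives

$$
\mathbb E\operatorname{tr}Q\le400d^3+12B.
$$

By (4), the loss is $\|S(\theta-a)\|$, where $a=S^{-1}(\widehat g-\mathbb E_0g)$. On $\mathcal G$, Lemma 7, Lemma 1 and Hölder's inequality show that its posterior expectation is at least

$$
\tfrac12\,\omega_W(SQ^{-1/2})\ge\tfrac12\|T^\top SQ^{-1/2}\|_1\ge\frac{\|T^\top S\|_{2/3}}{2\sqrt{\operatorname{tr}Q}}.
$$

Jensen's inequality, conditional on $\mathcal G$, gives

$$
\mathbb E[\mathbf 1_{\mathcal G}(\operatorname{tr}Q)^{-1/2}]\ge\mathbb P(\mathcal G)^{3/2}(\mathbb E\operatorname{tr}Q)^{-1/2}.
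$$

So the Bayes risk is at least $c\|S^\top T\|_{2/3}/\sqrt{B+d^3}$. The set $\mathcal Z(K)$ is convex with nonempty interior, so its invertible elements are dense. Taking the supremum over $S$ and $T$ gives $\mathcal E(n,B)\ge c\Psi/\sqrt{B+d^3}$.

**The statistical term.** This argument is standard. Fix $x_1,\dots,x_n\in K$ and choose random signs $\eta_j$. To generate a sample, draw $j$ uniformly from $\{1,\dots,2n\}$. Return $\eta_jx_j$ if $j\le n$, and zero otherwise. Reveal the drawn indices and their signs to the server.

Let $\mathcal U\subset\{1,\dots,n\}$ be the set of undrawn indices. The conditional law of the mean is symmetric about a known point, so the risk is at least $\frac1{2n}\mathbb E\|\sum_{j\in\mathcal U}\eta_jx_j\|$. The set $\mathcal U$ is independent of the signs, and each index lies in it with probability $(1-\frac1{2n})^n\ge\frac12$. Jensen's inequality over $\mathcal U$ gives $\mathcal E(n,B)\ge R_n/4$. Averaging the two lower bounds completes the proof of Theorem 8.

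**The corollary.** Take $B=C\Psi^2/\varepsilon^2$, which exceeds the threshold in Theorem 8. Since $R_n\to0$, this budget suffices for large $n$. Conversely, error at most $\varepsilon$ requires $B+d^3\ge c\Psi^2/\varepsilon^2$, and the assumption on $\varepsilon$ lets us absorb $d^3$. The symmetry of $\Psi$ gives the same bounds for $(W,K)$. ∎

## B Evaluating the formula

### B.1 Proof of Proposition 10

Hölder's inequality and Lemma 1 give

$$
\Psi(K,W)\le\max_{S,T}\|S\|_1\|T\|_2\le w(K)\max_{u\in W}|u|.
$$

This proves the upper bounds in parts 1 and 2.

For the lower bound in part 1, take $S=S_K$ and $T=S_K^{1/2}/(2\sqrt{w(K)})$. By (1), $\langle T,M\rangle\le\frac12\|M\|_2\le\mathbb E|MG|$, so $T\in\mathcal Z(\mathbb B_2)$. Moreover, $\|S^\top T\|_{2/3}=w(K)/2$.

For part 2, invariance under signed permutations gives $S_{\mathbb B_1}=\frac{w(\mathbb B_1)}dI$ and $S_{\mathbb B_\infty}=\sqrt{2/\pi}\,I$. Their product has quasi-norm $\sqrt{2d/\pi}\,w(\mathbb B_1)$, and $w(\mathbb B_1)\asymp\sqrt{\log(2d)}$.

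For part 3, let $W=K^\circ$, so that $\|\cdot\|$ has unit ball $K$. Pisier's inequality [21, Chapter 2] states that $S=\mathbb E[f(G)G^\top]$ satisfies $\mathbb E\|SG\|^2\le C\log^2(2d)\,\mathbb E\|f(G)\|^2$. Hence

$$
\|S^\top T\|_{2/3}\le\sqrt d\,\|T^\top S\|_1\le\sqrt d\,\mathbb E\|SG\|\le C\sqrt d\log(2d).
$$

For the lower bound we use Lewis's argument. Let $A$ maximize $\det A$ subject to $\omega_W(A)\le1$. Differentiating $\det(A+tM)\le(1+t\omega_W(M))^d\det A$ at $t=0^+$ gives $T=A^{-\top}/d\in\mathcal Z(W)$. By Cauchy–Schwarz and (1),

$$
\langle A,M\rangle=\mathbb E\langle AG,MG\rangle\le\mathbb E\big[\|AG\|\,h_K(MG)\big]\le4\omega_K(M).
$$

So $S=A/4\in\mathcal Z(K)$, and $\|S^\top T\|_{2/3}=\sqrt d/4$. ∎

### B.2 Proof of Theorem 11

Here $G$ is a $k\times m$ Gaussian matrix, and elements of $\mathcal Z(\mathbb S_p)$ are operators on $\mathbb R^{k\times m}$. We use the standard bound $\mathbb E\|G\|_\infty\le2\sqrt m$.

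**Lower bound.** Let $G_j$ consist of the first $j$ rows of $G$, with thin singular value decomposition $UDV^\top$. Let $f(G)=j^{-1/p}UV^\top$, padded with zero rows. Then $f(G)\in\mathbb S_p$.

By symmetry under signed permutations of the first $j$ rows and of the columns, the corresponding $S$ is a multiple of the projection onto those rows. Taking traces shows that the multiple is $j^{-1/p}\mathbb E\|G_j\|_1/(jm)$. By Cauchy–Schwarz and (1),

$$
jm=\mathbb E\|G_j\|_2^2\le\mathbb E\big[\|G_j\|_1\|G_j\|_\infty\big]\le8\sqrt m\;\mathbb E\|G_j\|_1.
$$

So the multiple is at least $j^{-1/p}/(8\sqrt m)$. Construct $T\in\mathcal Z(\mathbb S_q)$ in the same way. The projection has rank $jm$, so

$$
\|S^\top T\|_{2/3}\ge\tfrac1{64}\sqrt m\;j^{3/2-1/p-1/q}.
$$

Choose $j=1$ or $j=k$.

**Upper bound.** We first show that

$$
\|S\|_p\le4m^{1/p-1/2}\qquad\text{for }S\in\mathcal Z(\mathbb S_p),\ 1\le p\le2. \tag{7}
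$$

Let $f$ represent $S$. For complex $z$ with $0\le\operatorname{Re}z\le1$, obtain $f_z$ by raising the nonzero singular values of $f$ to the power $p(1-z/2)$. The corresponding operator $S(z)$ is bounded and analytic in $z$.

On $\operatorname{Re}z=0$, the real and imaginary parts of $f_z$ lie in $\mathbb S_1$, so Lemma 1 gives $\|S(z)\|_1\le2w(\mathbb S_1)\le4\sqrt m$. On $\operatorname{Re}z=1$, they lie in $\mathbb S_2$, so $\|S(z)\|_2\le2$. Since $S(2-2/p)=S$, the three-lines theorem for Schatten norms gives (7).

If $1/p_0+1/q_0=3/2$ with $p_0,q_0\in[1,2]$, then (7) and Hölder's inequality give $\Psi(\mathbb S_{p_0},\mathbb S_{q_0})\le16\sqrt m$. The other cases follow because $\Psi$ is monotone and homogeneous in each body.

- If $1/p+1/q\ge3/2$, choose such a pair with $p_0\ge p$ and $q_0\ge q$. Then $\mathbb S_p\subset\mathbb S_{p_0}$ and $\mathbb S_q\subset\mathbb S_{q_0}$.
- Otherwise, choose $p_0\le p$ and $q_0\le q$. Then $\mathbb S_p\subset k^{1/p_0-1/p}\mathbb S_{p_0}$ and $\mathbb S_q\subset k^{1/q_0-1/q}\mathbb S_{q_0}$, which contributes the factor $k^{3/2-1/p-1/q}$.

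The bit bound follows from Corollary 9 with $1/q=1-1/r$. ∎
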